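# RISK HULL METHOD WITHOUT SINGULAR VALUE DECOMPOSITION AND THE COST OF ADAPTATION IN MILDLY ILL-POSED INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse problem $Y=Af+\epsilon\xi$ in dimension $D$, with Gaussian white noise of known level and singular values of order $k^{-\beta}$, where $\beta>1/2$ is known. The operator is available only through matrix-vector products, in exact arithmetic. We ask how many products are needed to do as well as the best regularization parameter. We construct a risk hull method that uses no singular value decomposition and decides by itself when to stop. For every $f$, up to a term of order $\epsilon^2$, its risk is within a factor $1+\delta$ of that of the best Landweber or Tikhonov estimator with integer parameter at most $D^{2\beta}$. On every Hölder source set, its cost is minimal up to a logarithm among Krylov methods with a bounded number of starting vectors, even among those that only match the oracle up to a constant. For such methods, adaptation is essentially free when the effective dimension is at least $\sqrt D$, and we find its polynomial price below this threshold. A weaker polynomial lower bound holds for arbitrary randomized algorithms.

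**Mathematics Subject Classification.** 62G05, 65F22, 65J20, 68Q17.

*Keywords and phrases.* Inverse problems, oracle inequality, risk hull, early stopping, Krylov methods, query complexity.

## 1. INTRODUCTION

Let $H$ and $K$ be Euclidean spaces of large dimension $D$, and let $A:H\to K$ be an invertible linear map. An unknown $f\in H$ has to be estimated from

$$Y=Af+\epsilon\xi, \tag{1.1}$$

where $\xi$ is a standard Gaussian vector and $\epsilon>0$ is known. Let $(b_k,\phi_k,\psi_k)_{k\le D}$ be the singular system of $A$, and set $x_k=b_k^2$ and $G=AA^*$. In these coordinates, (1.1) reads $y_k=b_k\theta_k+\epsilon\xi_k$.

A filter is a function $\lambda$ with values in $[0,1]$. It defines the estimator $\hat f_\lambda=\sum_k\lambda(x_k)b_k^{-1}y_k\phi_k$, whose quadratic risk is

$$R(\lambda)=B(\lambda)+V(\lambda)=\sum_k(1-\lambda(x_k))^2\theta_k^2+\epsilon^2\sum_k\frac{\lambda^2(x_k)}{x_k}. \tag{1.2}$$

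Given a family $\Lambda$ of filters, the target is the oracle risk $R^*(f)=\min_{\lambda\in\Lambda}R(\lambda)$.

Unbiased risk estimation approaches this target with leading constant one [5]. Cavalier and Golubev [4] stabilized it by risk hull minimization. Marteau [13] and Golubev [9] then extended the method from projections to ordered families of filters.

The practical appeal of Tikhonov and Landweber estimators is that they need no singular value decomposition (SVD). However, the criteria of [4,5,9,13] are written in the singular basis, and they must be minimized over the whole family. Marteau [13, Sect. 4] points out that this minimization is non-convex, and suggests grids or simulated annealing. Choosing the parameter may thus cost much more than computing the estimator. Our aim is to find out how much of this cost is unavoidable.

**Definition 1.1.** An *algorithm* receives $Y$, asks sequentially for products $Av$ or $A^*v$, and returns an estimator. It may be randomized, and all other computations are free and exact. Its *cost* $\mathcal N$ is the number of products. A query $v$ is *fresh* if it is not a linear combination of the vectors of its space already seen, namely $Y$ and the previous queries and answers. A *Krylov method of width $r$* is an algorithm making at most $r$ fresh queries.

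Landweber iterations, $\nu$-methods and conjugate gradients started at zero have width $0$. Adding $r$ Monte-Carlo replications gives width $r$.

Assume that $b_k\asymp k^{-\beta}$ with $\beta>1/2$, and put $d=1/(2\beta)$. For the source set $H^\mu_Q=\{f:\|(A^*A)^{-\mu}f\|^2\le Q\}$, $\mu\ge0$, define

$$t_0=D^{\frac{2\beta(2\beta-1)}{4\beta-1}},\qquad t_1=\Big(\frac{Q}{\epsilon^2}D^{\beta-\frac12}\Big)^{\frac1{2+2\mu}},\qquad t_2=\Big(\frac Q{\epsilon^2}\Big)^{\frac1{1+2\mu+d}},$$

$$\tau=\min\{D^{2\beta},\max(t_0,t_1,t_2)\}. \tag{1.3}$$

We prove that, for Krylov methods of bounded width, the cost on $H^\mu_Q$ of satisfying an oracle inequality for all $f$ is $\tau^{1/(2\beta+2)}$, up to a logarithm. One algorithm attains this cost for all $(\mu,Q)$, with leading constant $1+\delta$. Allowing a larger leading constant does not reduce the order of the cost.

The term $t_2$ is the parameter one would use if $\mu$ and $Q$ were known. The terms $t_0$ and $t_1$ are the price of adaptation. For algorithms of unbounded width, we prove that order $t_0^{1/(4\beta+2)}$ products are necessary even when $f=0$.

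Section 2 explains the difficulty and reviews earlier work. Section 3 constructs the hull and the stopping rule. The main results are stated in Section 4 and proved in Section 5. Section 6 collects the tools on Krylov spaces and can be read independently.

## 2. THE EARLY STOPPING PRINCIPLE

### 2.1. The Landweber estimator

The iteration $\hat f_0=0$, $\hat f_{t+1}=\hat f_t+A^*(Y-A\hat f_t)$ has filter $1-(1-x)^t$. Assume $\|A\|\le1$ and denote its squared bias by $B_t$. The signal part of the squared residual $\|Y-A\hat f_t\|^2$ is

$$\rho(t)=\sum_k(1-x_k)^{2t}x_k\theta_k^2 .$$

A direct computation gives

$$B_t-B_{t+1}=\sum_k(2-x_k)(1-x_k)^{2t}x_k\theta_k^2\in[\rho(t),2\rho(t)]. \tag{2.1}$$

So the squared bias is convex in $t$ for every $f$, and the residual measures its slope. The present residual therefore limits what any later iteration can gain.

Two obstacles remain. First, the observed squared residual has fluctuations of order $\epsilon^2\sqrt D$, which may hide $\rho(t)$.

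Second, the unbiased risk estimator has the same defect. The results of [13] require $\sum_k\lambda^2(x_k)x_k^{-2}\le C\sum_k\lambda^4(x_k)x_k^{-2}$, which is condition (4.4) there. Although [13] lists the Landweber method among its examples, this condition does not hold uniformly in $D$. For $t=1$, the left sum equals $D$ and the right one is bounded. Golubev [9] noticed the same problem for ordinary Tikhonov regularization.

### 2.2. Earlier work

With deterministic noise, the optimality of Krylov methods is classical [15]. Conjugate gradients stopped by the discrepancy principle need no knowledge of $\mu$ or $Q$. The gain from a polynomial spectrum, reflected in our exponent $1/(2\beta+2)$, is also known in that setting [7, Chap. 7].

With white noise, the closest works are those of Blanchard, Hoffmann and Reiß. In [1], they stop general filters by means of the residual. They bound the reconstruction error up to constants, relative to a balanced oracle, when the effective dimension is at least of order $\sqrt D$. In [2], they prove lower bounds for rules that stop a truncated SVD, and they propose to follow the stopping rule by a selection step. We use this two-step scheme. Their lower bounds concern the successive singular coefficients and the residual norm, rather than products by $A$.

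Smoothed residuals were studied in [3,17], and our second test below is of this kind. Conjugate gradients are treated in [3,10], and minimization of the empirical prediction risk in [12].

To our knowledge, no earlier result combines early termination with leading constant $1+\delta$ in the reconstruction norm for every $f$. We also know of no earlier lower bound on the number of products that adaptation requires.

## 3. RISK HULL

### 3.1. Assumptions and construction

**Polynomial hypothesis.** *For known constants $\beta>1/2$ and $L\ge1$,*

$$L^{-1}k^{-2\beta}\le x_k\le k^{-2\beta},\qquad 1\le k\le D. \tag{3.1}$$

The set of such operators is denoted by $\mathcal A$. The upper constant $1$ is a normalization. Note that $0<d<1$.

Fix an integer $j_0\ge0$. The family $\Lambda$ consists of the filters

$$1-(1-x)^t\qquad\text{and}\qquad 1-(1+tx/j)^{-j},\quad 1\le j\le j_0,$$

for all integers $0\le t\le D^{2\beta}$. These are the Landweber, Tikhonov and iterated Tikhonov filters. For $j_0=0$, only the Landweber filters remain. A filter with parameter $t$ satisfies

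$$\frac{tx}{1+tx}\le\lambda(x)\le\min(1,tx),\qquad 0\le x\le 1. \tag{3.2}$$

The constants hidden in $\lesssim$ and $\asymp$ never depend on $D,\epsilon,Q,A$ or $f$. We have

$$\sum_k\min(1,tx_k)\lesssim t^d\quad(t\ge1),\qquad V(\lambda)\asymp\epsilon^2t^{1+d}\quad(\lambda\in\Lambda). \tag{3.3}$$

The first bound follows from (3.1). It gives the upper bound on $V$, since $\lambda^2/x\le t\min(1,tx)$. For the lower bound, keep the indices $k\le t^d$, for which $\lambda(x_k)\ge1/(1+L)$. At the end of the range of $t$, the variance already has the order of that of $A^{-1}Y$.

For an integer $J\ge1$, define

$$w_\lambda=\big(1-(1-\lambda)^2\big)\big(1-(1-\lambda)^{2J}\big),\qquad W(\lambda)=\sum_k(1-w_\lambda(x_k))\theta_k^2+V(\lambda).$$

Since $(1-s)s^{J-1}\le1/J$ on $[0,1]$, and by Bernoulli's inequality,

$$R(\lambda)\le W(\lambda)\le(1+1/J)R(\lambda),\qquad w_\lambda\le4J\lambda^2. \tag{3.4}$$

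The last bound removes the second obstacle of Section 2.1.

Following Girard [8], we replace traces by quadratic forms in a simulated standard Gaussian vector $\xi'\in K$, independent of $Y$. Set

$$\hat W(\lambda)=-\langle Y,G^{-1}w_\lambda(G)Y\rangle+\epsilon^2\langle\xi',G^{-1}(w_\lambda+\lambda^2)(G)\xi'\rangle .$$

Its mean is $W(\lambda)-\|f\|^2$. No inversion of $G$ is involved, because $w_\lambda$ and $\lambda$ vanish at $0$.

**Lemma 3.1.** *Assume (3.1) and let $0<\gamma<1$. There is a random variable $\Xi\ge0$, with $\mathbb E\,\Xi\le C(\beta,L,j_0,J,\gamma)\epsilon^2$, such that for all $\lambda,\lambda'\in\Lambda$,*

$$\|\hat f_\lambda-f\|^2\le(1+\gamma)R(\lambda)+\Xi,$$

$$W(\lambda)-W(\lambda')\le\hat W(\lambda)-\hat W(\lambda')+\gamma\big(R(\lambda)+R(\lambda')\big)+\Xi .$$

In particular, $(1+\gamma)W+C\epsilon^2$ is a risk hull in the sense of [4,13].

### 3.2. The stopping rule

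Put $\Delta(T)=\rho(T)-\rho(2T)$. The next lemma shows that the two numbers $\rho(T)$ and $\Delta(T)$ control the whole unexplored part of the family.

**Lemma 3.2.** *Let $0<\gamma\le1/4$, let $T\ge1$ be an integer, and let $\lambda$ satisfy (3.2) with $t\ge T$. Then*

$$B_T\le\frac{B(\lambda)}{1-2\gamma}+\frac2{\gamma^2}\,t^{1+d}I(T),\qquad\text{where } I(T)=\rho(T)^{1-d}\Big(\frac{\Delta(T)}T\Big)^d .$$

By (3.3), the last term is small compared with $V(\lambda)$ as soon as $I(T)/\epsilon^2$ is small. We test this with

$$\hat\rho(T)=\|(I-G)^TY\|^2-\epsilon^2\|(I-G)^T\xi'\|^2,\qquad\hat\Delta(T)=\hat\rho(T)-\hat\rho(2T).$$

Given constants $\kappa,\eta>0$, define

$$h_1(T)=\kappa\max(T^d,\sqrt D),\qquad h_2(T)=\eta\min(T^d,TD^{1/2-\beta}),\qquad T_i=2^i\big\lceil(\kappa/\eta)^{2/d}t_0\big\rceil .$$

The procedure has two steps.

1. Let $\hat T$ be the first of $T_0,T_1,\dots$ such that either $T\ge D^{2\beta}$, or
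$$\hat\rho(T)\le\epsilon^2h_1(T)\quad\text{and}\quad\hat\Delta(T)\le\epsilon^2h_2(T). \tag{3.5}$$
2. Let $\hat\lambda$ minimize $\hat W$ among the filters of $\Lambda$ with parameter at most $J\hat T$. Return $f^*=\hat f_{\hat\lambda}$.

An *accurate implementation* may compute $\hat\rho$, $\hat\Delta$ and $\hat W$ with errors at most $\epsilon^2$, and the output with an error at most $\epsilon$ in norm.

## 4. ORACLE EFFICIENCY AND COST

Let $T_f$ be the smallest integer $T\ge1$ such that $\rho(T)\le\epsilon^2\min(T^d,TD^{1/2-\beta})$.

**Theorem 4.1.** *Let $0<\delta<1/4$. There exist $J,\kappa,\eta,C$, depending only on $\beta,L,j_0,\delta$, such that every accurate implementation satisfies, for all $D$, $\epsilon$, $A\in\mathcal A$ and $f\in H$,*

$$\mathbb E\|f^*-f\|^2\le(1+\delta)R^*(f)+C\epsilon^2, \tag{4.1}$$

$$\mathbb P\Big(\hat T\le C\min\{D^{2\beta},\max(t_0,T_f)\}\Big)\ge1-\delta. \tag{4.2}$$

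**Theorem 4.2.** *Keep the setting of Theorem 4.1.*

*(i) Let $j_0=0$, and let $t^*$ be an oracle number of Landweber iterations in $\Lambda$. If $t^*\ge D^\beta$, then with probability at least $1-\delta$, the procedure needs only $O(t^*)$ Landweber iterations on $Y$ and $\xi'$.*

*(ii) For any $j_0$, the procedure has an accurate implementation which is a Krylov method of width $1$. For all $\mu\ge0$, $Q>0$ and $f\in H^\mu_Q$, with probability at least $1-2\delta$,*

$$\mathcal N\le C_\mu\,\tau^{\frac1{2\beta+2}}\log(2+D+Q/\epsilon^2).$$

*The algorithm does not depend on $(\mu,Q)$, and $C_\mu$ depends only on $\mu,\beta,L,j_0,\delta$.*

The main result is the converse.

**Theorem 4.3.** *Let $\beta>1/2$, $L\ge48$ and $C_0\ge1$. Consider an algorithm, which may be given all the singular values of $A$, such that*

$$\mathbb E\|\hat f-f\|^2\le C_0\big(R^*(f)+\epsilon^2\big)\qquad\text{for all }A\in\mathcal A,\ f\in H. \tag{4.3}$$

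*(i) Suppose it is a Krylov method of width $r$, and let $\mu\ge0$. There exist $c,D_0>0$, depending only on $\beta,L,C_0,r,\mu$, with the following property. If $D\ge D_0$, then for every $Q>0$ there are $A\in\mathcal A$ and $f\in H^\mu_Q$ such that*

$$\mathbb P\big(\mathcal N\ge c\,\tau^{\frac1{2\beta+2}}\big)\ge1/2.$$

*(ii) Without any restriction on the width, there exist $c,D_0>0$, depending only on $\beta,L,C_0$, with the following property. If $D\ge D_0$, there is $A\in\mathcal A$ such that, for $f=0$,*

$$\mathbb P\big(\mathcal N\ge c\,t_0^{\frac1{4\beta+2}}\big)\ge1/2.$$

To interpret these bounds, suppose that $\mu>0$ and $1\le t_2\le D^{2\beta}$. If the source set is known, $\lceil t_2\rceil$ Landweber iterations give the minimax order $\epsilon^2t_2^{1+d}$. By Lemma 6.1, this estimator costs $t_2^{1/(2\beta+2)}$ products, up to a logarithm. Its effective dimension is $t_2^d$. Now $t_0\le D^\beta$ and

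$$t_1=t_2\,(D^\beta/t_2)^{\frac{1-d}{2+2\mu}}. \tag{4.4}$$

For Krylov methods of bounded width there are therefore three regimes.

- If $t_2^d\ge\sqrt D$, then $\tau=t_2$, and sharp adaptation is free up to a logarithm.
- If $t_2^d<\sqrt D$ and $t_1\ge t_0$, then $\tau=t_1$. The price is a power of $\sqrt D/t_2^d$. So the threshold $\sqrt D$ of [1,2] is not an artefact of residual rules.
- For smaller source sets, $\tau=t_0$. The cost no longer decreases, even for pure noise.

For example, let $\beta=1$ and $f=0$. The optimal cost for bounded width is $D^{1/6}$, up to a logarithm. Any algorithm satisfying (4.3) needs order $D^{1/9}$ products. In particular, the cost of an oracle inequality cannot be bounded independently of the discretization.

We have not closed the gap between the exponents of Theorems 4.2(ii) and 4.3(ii), and the logarithm may be unnecessary. The constants of Theorem 4.1 are not optimized for numerical use, and rounding errors are not considered.

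## 5. PROOFS

By scaling, we take $\epsilon=1$ throughout.

### 5.1. Proof of Lemma 3.1

Let $\lambda,\lambda'\in\Lambda$, and let $s$ be the larger of their parameters. The case $s=0$ is trivial. Otherwise put $\Sigma=R(\lambda)+R(\lambda')$, so that $\Sigma\gtrsim s^{1+d}$. The variable

$$Z=\hat W(\lambda)-\hat W(\lambda')-W(\lambda)+W(\lambda')$$

is a centered polynomial of degree two in $(\xi,\xi')$.

By (3.4) and $\lambda^2/x\le s$, its quadratic part has variance $\lesssim\sum_k(\lambda^4+\lambda'^4)(x_k)x_k^{-2}\le s\Sigma$. Its linear part has variance $4\sum_k(w_\lambda-w_{\lambda'})^2(x_k)\theta_k^2/x_k$. This is also $\lesssim s\Sigma$, because

$$(w_\lambda-w_{\lambda'})^2\le\max(w_\lambda,w_{\lambda'})\max(1-w_\lambda,1-w_{\lambda'})$$

and $\max(w_\lambda,w_{\lambda'})\le4Jsx$.

Gaussian polynomials of degree two satisfy $\|Z\|_{2q}\le C_q\|Z\|_2$ [11, Chap. 5]. With $q=1+\lceil4/d\rceil$, we get

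$$\mathbb E(|Z|-\gamma\Sigma)_+\le\frac{\mathbb EZ^{2q}}{(\gamma\Sigma)^{2q-1}}\lesssim s^q\Sigma^{1-q}\lesssim s^{1-(q-1)d}\le s^{-3}.$$

Similarly, if $\lambda$ has parameter $t\ge1$, then $Z'=\|\hat f_\lambda-f\|^2-R(\lambda)$ is centered, with variance at most $4tB(\lambda)+2tV(\lambda)$. Hence $\mathbb E(|Z'|-\gamma R(\lambda))_+\lesssim t^{-3}$.

Let $\Xi$ be the sum of all these positive parts. There are $O(s)$ pairs for each value of $s$, so $\mathbb E\,\Xi\lesssim1$. $\square$

### 5.2. Proof of Lemma 3.2

If $tx_k\le\gamma$, then $(1-\lambda(x_k))^2\ge1-2\gamma$. These indices contribute at most $B(\lambda)/(1-2\gamma)$ to $B_T$.

Let $S$ be the contribution of the other indices. For them $1/x_k\le t/\gamma$, so $S\le t\rho(T)/\gamma$. By (3.2), they also satisfy

$$\frac1{x_k\,(1-(1-x_k)^{2T})}\le\frac1{x_k}+\frac1{Tx_k^2}\le\frac{2t^2}{\gamma^2T}.$$

Since $\Delta(T)=\sum_k(1-x_k)^{2T}(1-(1-x_k)^{2T})x_k\theta_k^2$, this gives $S\le2t^2\Delta(T)/(\gamma^2T)$. Take the geometric mean of the two bounds, with weights $1-d$ and $d$. $\square$

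### 5.3. Proof of Theorem 4.1

Let $\kappa\ge4$ and $\eta\le1$. The definitions give

$$h_1(T)^{1-d}\big(h_2(T)/T\big)^d=\kappa^{1-d}\eta^d. \tag{5.1}$$

Since $t_0\ge1$ and $t_0^{1-d/2}=D^{\beta-1/2}$, we also have

$$\frac{h_2(T_i)}{T_i^{d/2}}=\eta\min\big\{T_i^{d/2},(T_i/t_0)^{1-d/2}\big\}\ge\eta\,(T_i/t_0)^{d/2}\ge\kappa\,2^{id/2}. \tag{5.2}$$

In Steps 1–3, the hidden constants do not depend on $\kappa$ or $\eta$.

*Step 1: fluctuations.* Put $Z=\|\xi\|^2-\|\xi'\|^2$, so that $\mathbb EZ^2=4D$. Write

$$\hat\rho(T)=\rho(T)+Z+X_T,\qquad\hat\Delta(T)=\Delta(T)+X'_T .$$

Each of $X_T$ and $X_T'$ is the sum of two terms.

- The first is $\sum_k\varphi(x_k)(\xi_k^2-\xi_k'^2)$, with $|\varphi(x)|\le1-(1-x)^{2T}$. Its variance is $\lesssim T^d$, by (3.3).
- The second is a centered Gaussian variable, with variance at most $4\rho(T)$ and $4\Delta(T)$ respectively.

The inequality $(z-a)_+\le z^2/(4a)$ then gives

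$$\mathbb E\big(|X_T|-\rho(T)/2\big)_++\mathbb E\big(|X_T'|-\Delta(T)/2\big)_+\lesssim T^{d/2}. \tag{5.3}$$

*Step 2: the rule does not stop too early.* Let $\Omega=\{\hat T<D^{2\beta}\}$. On $\Omega$, the inequalities (3.5) hold at $\hat T$ up to an error $1$. Consequently,

$$\frac{\rho(\hat T)}{2h_1(\hat T)}\le2+\frac{|Z|}{\sqrt D}+\sum_i\frac{(|X_{T_i}|-\rho(T_i)/2)_+}{T_i^d},$$

$$\frac{\Delta(\hat T)}{2h_2(\hat T)}\le2+\sum_i\frac{(|X'_{T_i}|-\Delta(T_i)/2)_+}{h_2(T_i)} .$$

By (5.2) and (5.3), both right-hand sides have bounded expectation. Using (5.1) and $u^{1-d}v^d\le u+v$, we obtain

$$\mathbb E\,I(\hat T)\mathbf 1_\Omega\lesssim\kappa^{1-d}\eta^d. \tag{5.4}$$

*Step 3: the rule does not stop too late.* Let $T$ be the first grid point above $(2/\eta)^{1/d}T_f$. As $\rho$ is non-increasing,

$$\Delta(T)\le\rho(T)\le h_2(T)/2\le h_1(T)/2 .$$

The computed test at $T$ can thus fail only if $|Z+X_T|>h_1(T)/4$ or $|X'_T|>h_2(T)/4$. By Chebyshev's inequality and (5.2), this has probability

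$$\lesssim\frac{D+T^d+h_1(T)}{h_1(T)^2}+\frac{T^d+h_2(T)}{h_2(T)^2}\lesssim\frac1\kappa .$$

Fix $\kappa$ so that this probability is at most $\delta$. We always have $\hat T\le\max(T_0,2D^{2\beta})$. Hence (4.2) follows once $\eta$ is fixed.

*Step 4: the oracle inequality.* Let $\gamma\le1/4$. By (3.3), we can choose $J\ge1/\gamma$ so that the Landweber filter with parameter $T$ has smaller variance than any filter of $\Lambda$ with parameter above $JT$.

Let $\lambda^0$ be the oracle. If its parameter is at most $J\hat T$, put $\lambda'=\lambda^0$. Otherwise $\Omega$ occurs, and we let $\lambda'$ be the Landweber filter with parameter $\hat T$. In both cases, Lemma 3.2 and (3.3) give

$$R(\lambda')\le\Big(\frac1{1-2\gamma}+\frac{C(\beta,L)}{\gamma^2}I(\hat T)\mathbf 1_\Omega\Big)R^*(f).$$

By (5.4), we can choose $\eta$ so that $\mathbb ER(\lambda')\le(1+5\gamma)R^*(f)$.

The filter $\lambda'$ is a candidate in the second step, so $\hat W(\hat\lambda)\le\hat W(\lambda')+2$. Lemma 3.1 and (3.4) yield

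$$(1-\gamma)R(\hat\lambda)\le(1+2\gamma)R(\lambda')+2+\Xi .$$

Finally, accounting for the error on the output,

$$\|f^*-f\|^2\le(1+\gamma)\big[(1+\gamma)R(\hat\lambda)+\Xi\big]+1+1/\gamma .$$

Take expectations, with $\gamma$ a small multiple of $\delta$, to obtain (4.1). $\square$

### 5.4. Proof of Theorem 4.2

(i) For $j_0=0$, all the functions of $G$ used by the procedure are polynomials of degree $O(\hat T)$. They can be evaluated from $O(\hat T)$ Landweber residuals of $Y$ and $\xi'$.

If $2t^*>D^{2\beta}$, the claim follows from (4.2). Otherwise, (2.1) and the optimality of $t^*$ give

$$t^*\rho(2t^*)\le B_{t^*}-B_{2t^*}\lesssim(t^*)^{1+d}.$$

For $T\ge D^\beta$, the minimum in the definition of $T_f$ equals $T^d$. Hence $T_f\lesssim t^*$. Since $t_0\le D^\beta\le t^*$, (4.2) concludes.

(ii) At stage $T$, the procedure needs vectors $\varphi(G)v$ with $v\in\{Y,\xi'\}$. The function $\varphi$ is one of

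$$(1-x)^{2T},\quad(1-x)^{2T}-(1-x)^{4T},\quad w_\lambda/x,\quad(w_\lambda+\lambda^2)/x,\quad\lambda/x,$$

where $\lambda$ has parameter at most $JT$. The last function gives the output, after one product by $A^*$.

On the complex disc $|1-x|\le1+1/(2JT)$, these functions are analytic and $|1-\lambda|\le2$. On its boundary, $|x|\ge1/(2JT)$. By Cauchy's estimates,

$$\varphi(x)=\sum_{i\ge0}\varphi_i(1-x)^i,\qquad|\varphi_i|\lesssim Te^{-ci/T}.$$

Replace $G$ by the compression $\tilde G$ of Lemma 6.1. Distinguishing whether $in^{-2\beta}\le n$ or not, we see that

$$\frac{ci}{2T}+\frac{n^2}{in^{-2\beta}+n}\ge c'\min\big(n,n^{\beta+1}/\sqrt T\big).$$

Summing over $i$, we get

$$\|\varphi(G)v-\varphi(\tilde G)v\|\lesssim T^3\|v\|\exp\big\{-c'\min(n,n^{\beta+1}/\sqrt T)\big\}.$$

Take $n=\lceil CT^{1/(2\beta+2)}\log(2+T+\|Y\|+\|\xi'\|)\rceil$ with $C$ large. The error is then at most $1/(2+2\|v\|)$, so the implementation is accurate.

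Computing $\tilde G$ costs $O(n)$ products, and $\xi'$ is the only fresh query. Summing over the stages, and using $\hat T\lesssim D^{2\beta}$,

$$\mathcal N\lesssim\hat T^{\frac1{2\beta+2}}\log(2+D+\|Y\|+\|\xi'\|).$$

Now let $f\in H_Q^\mu$. Then $\rho(T)\le Q\sup_xx^{1+2\mu}e^{-2Tx}\lesssim QT^{-1-2\mu}$, so $T_f\lesssim\max(1,t_1,t_2)$. Moreover, $\|Y\|^2+\|\xi'\|^2\le(Q+2D)/\delta$ with probability at least $1-\delta$. Apply (4.2) to conclude. $\square$

### 5.5. Proof of Theorem 4.3

We construct an operator and two signals which $n$ products cannot distinguish. The second signal has a large coefficient at a high frequency, which the oracle recovers.

Put $p=2r+1$. Let $n\ge1$ and $T$ satisfy

$$p\,n^{1+2d}\le c_0T^d, \tag{5.5}$$

where $c_0=c_0(\beta)\le1$ is small. Let $a\ge1$ be a large constant and let $k_*$ be an integer. Set

$$x_*=k_*^{-2\beta},\qquad\omega=Tx_*,\qquad u=ak_*=aT^d\omega^{-d}.$$

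These parameters are chosen in Step 5 so that

$$\omega\le1/8,\qquad k_*\le D/2,\qquad\lceil a^{1/3}/x_*\rceil\le D^{2\beta}. \tag{5.6}$$

Until then, the hidden constants depend only on $\beta$ and $L$.

*Step 1: the spectrum.* Let $z_1,\dots,z_{3n}$ be the nodes of Lemma 6.3, and put $z_0=D^{-2\beta}$. Define

$$x_k=\begin{cases}z_l&\text{if }3l^2/T\le k^{-2\beta}<3(l+1)^2/T\text{ for some }1\le l\le3n,\\ z_0&\text{if }2^{-d}D<k\le D,\\ k^{-2\beta}&\text{otherwise.}\end{cases}$$

By (5.6), these blocks are disjoint and $x_{k_*}=x_*$. Condition (3.1) holds with $L=48$, and it is preserved when the $x_k$ are sorted.

In each block $l\ge1$, set aside one index $k_l$, and let $m_l$ be the number of remaining indices. Let $m_0$ be the size of block $0$. Block $l\ge1$ consists of the integers of an interval of length $(T/3)^d(l^{-2d}-(l+1)^{-2d})$. So for $c_0$ small, (5.5) gives

$$m_0\gtrsim D,\qquad m_l\gtrsim T^dl^{-3}\ \ (l\ge1),\qquad m_l\ge2p+10\ \ (l\ge0). \tag{5.7}$$

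*Step 2: the signals.* Lemma 6.3 provides weights $|\alpha_l|\lesssim l^{-4}$ such that $q(x_*)=\sum_{l\ge1}\alpha_lq(z_l)$ whenever $\deg q\le n$. For $l\ge1$, put

$$\alpha'_l=\alpha_l\frac{x_*-z_0}{z_l-z_0},\qquad\alpha_l''=\alpha_l\sqrt{x_*/z_l}.$$

Put also $\alpha'_0=1-\sum_{l\ge1}\alpha'_l$ and $\alpha_0''=0$. Applying the lemma to $(q(x)-q(z_0))/(x-z_0)$ and to $q$ gives

$$q(x_*)=\sum_{l\ge0}\alpha'_lq(z_l),\qquad\sqrt{x_*}\,q(x_*)=\sum_{l\ge0}\alpha''_l\sqrt{z_l}\,q(z_l). \tag{5.8}$$

Since $z_0\le x_*\le z_l/2$, we have $|\alpha'_0|\lesssim1$ and, for $l\ge1$,

$$|\alpha'_l|\le C_1\omega l^{-4},\qquad|\alpha''_l|\lesssim\sqrt\omega\,l^{-4},$$

where $C_1$ is an absolute constant.

We shall choose numbers $g_l$ and $s_l$, with $g_0=0$, such that

$$q(x_*)=\sum_{l\ge0}(g_l+s_l)q(z_l)\quad\text{whenever }\deg q\le n, \tag{5.9}$$

and a number $v\ge u\max_l|g_l|$. The two signals are defined through their means $\nu_k=b_k\theta_k$:

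$$\nu^0_{k_l}=\sqrt v,\qquad\nu^1_{k_l}=\sqrt{v-g_lu},\qquad\nu^1_{k_*}=\sqrt u .$$

All other means are zero. The share $g_l$ of the high frequency coefficient is compensated by the signal. The share $s_l$ will be hidden by the noise.

Draw the two singular bases independently from the Haar measure. Let $f_0,f_1$ be the resulting signals, and let $\mathbb P_0,\mathbb P_1$ be the laws averaged over the bases. Since $z_l\ge l^2/(4T)$,

$$\|(A^*A)^{-\mu}f_0\|^2\le2v(4T)^{1+2\mu}. \tag{5.10}$$

*Step 3: $n$ products do not separate the signals.* By Lemma 6.2, it is enough to compare the laws of the matrices $\Gamma_0,\dots,\Gamma_n$ defined in (6.1). We use the notation introduced there.

Let $S_l$ be the sum of $Z_kZ_k^\top$ over the $m_l$ remaining indices of block $l$. Under both hypotheses, the $S_l$ are independent Wishart matrices. Condition on all the other $Z_k$, and put $P_k=eZ_k^\top+Z_ke^\top$.

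By (5.8) and (5.9), passing from $\nu^0$ to $\nu^1$ has exactly the same effect on $\Gamma_0,\dots,\Gamma_n$ as replacing each $S_l$ by $S_l+M_l$, where

$$M_l=s_lu\,ee^\top+(\nu^1_{k_l}-\nu^0_{k_l})P_{k_l}+\sqrt u\,\big(\alpha'_lP_{k_*}^{\rm ev}+\alpha''_lP_{k_*}^{\rm od}\big).$$

The middle term is absent for $l=0$. The trace norms of $P_k$, $P_k^{\rm ev}$ and $P_k^{\rm od}$ are at most $2\|Z_k\|$. Moreover, $|\nu^1_{k_l}-\nu^0_{k_l}|\le|g_l|u/\sqrt v$, with the convention $0/0=0$.

Lemma 6.4, Jensen's inequality and (5.7) show that the total variation distance between the two laws satisfies

$$\mathrm{TV}^2\lesssim u^2\sum_l\frac{s_l^2}{m_l}+\frac{pu^2}v\sum_l\frac{g_l^2}{m_l}+\frac{pu}D+pa\omega^{1-d}. \tag{5.11}$$

For the last term, we used $u\omega T^{-d}=a\omega^{1-d}$.

*Step 4: the oracle inequality separates them.* Put $\sigma^2=u/x_*=ax_*^{-1-d}$. Then $\|f_1\|\ge\sigma$, and

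$$R^*(f_0)\le\|f_0\|^2\lesssim vT=\sigma^2\,v\omega/u .$$

For $f_1$, use the Landweber filter with parameter $\lceil a^{1/3}/x_*\rceil$. By (3.2) and (3.3), its squared bias is $\lesssim vT+a^{-2/3}\sigma^2$ and its variance is $\lesssim a^{-1/3}\sigma^2$. Note also that $1\le\sigma^2/a$.

Fix $a$ large, and suppose that $v\omega/u$ is small, both in terms of $C_0$. Then $\|f_0\|\le\sigma/4$, and (4.3) bounds both risks by $\sigma^2/160$. By Markov's inequality,

$$\mathbb P_0(\|\hat f\|\ge\sigma/2)\le0.1,\qquad\mathbb P_1(\|\hat f\|<\sigma/2)\le0.1 .$$

The event $\{\mathcal N\le n,\ \|\hat f\|<\sigma/2\}$ is determined by the first $n$ products. If $\mathrm{TV}\le0.3$, it follows that $\mathbb P_0(\mathcal N\le n)\le1/2$. Therefore, for at least one choice of the singular bases,

$$\mathbb P(\mathcal N>n)\ge1/2\quad\text{when } f=f_0. \tag{5.12}$$

*Step 5: choice of the parameters.* It remains to ensure (5.6), to make $v\omega/u$ and (5.11) small, and to bound (5.10) by $Q$.

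For part (i), take $T=c_2\tau$. We choose a small constant $c_1$, then a smaller constant $c_2$, and then $D_0$. There are three cases, according to the largest of $t_0,t_1,t_2$.

**(a) $t_0$ is the largest.** Take $k_*=\lceil c_1\sqrt D\rceil$, $g_l=0$, $s_l=\alpha_l'$ and $v=0$. Then $f_0=0$, and

$$T^d\omega^{2-2d}=T^{2-d}k_*^{2-4\beta}\le c_2^{2-d}c_1^{2-4\beta}. \tag{5.13}$$

For large $D$, the first term of (5.11) is $\lesssim a^2c_1^2+a^2T^d\omega^{2-2d}$, which is small. The second term vanishes. The last two tend to zero as $D\to\infty$, and (5.6) holds.

**(b) $t_1$ is the largest.** Then $t_1\le D^\beta$, by (4.4). Take the same $k_*$, so that $\omega\le c_2c_1^{-2\beta}$. Put $s_0=\alpha_0'$ and $v=C_1u\omega$. For $l\ge1$, put $g_l=\alpha'_l$ and $s_l=0$.

For large $D$, (5.11) is $\lesssim a^2c_1^2+pa\omega^{1-d}+pu/D$, and $v\omega/u=C_1\omega^2$. Both are small, and (5.6) holds. Finally,

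$$vT^{1+2\mu}=C_1ak_*^{1-2\beta}T^{2+2\mu}\le C_1ac_1^{1-2\beta}c_2^{2+2\mu}Q,$$

so $f_0\in H_Q^\mu$ for small $c_2$.

**(c) $t_2$ is the largest.** Take $k_*=\lceil(T/c_1)^d\rceil$, so that $\omega\asymp c_1$. Put $g_l=\alpha_l$ for $l\ge1$, $s_l=0$ for all $l$, and $v=u\omega^{-(1+d)/2}$. For small $c_1$, we have $v\ge u\max_l|g_l|$.

Then $v\omega/u=\omega^{(1-d)/2}$, and (5.11) is $\lesssim pa\omega^{(1-d)/2}+pu/D$. Once $c_1$ is fixed, $k_*$, $u$ and $v$ are at most constant multiples of $T^d$. Moreover,

$$T^d\le c_2^dD,\qquad T^{1+2\mu+d}\le c_2^{1+2\mu+d}Q .$$

All the requirements therefore hold for small $c_2$.

In each case $T\ge c_2t_0$, which is large for $D\ge D_0$. The largest $n$ satisfying (5.5) is of order $T^{d/(1+2d)}=T^{1/(2\beta+2)}$. Thus (5.12) proves (i).

For part (ii), at most $n$ of the first $n$ queries are fresh, so we may take $r=n$. Use case (a) with $T=c_2t_0$. The largest $n$ satisfying (5.5) is now of order $T^{1/(4\beta+2)}$, and $p^2\le3T^d$. Hence $p\omega^{1-d}$ is small, by (5.13). Also $pu/D\lesssim ak_*^{3/2}/D$ tends to zero. So (5.12) holds with $f_0=0$. $\square$

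## 6. KRYLOV SPACES

This section describes what $n$ products can and cannot compute. The first lemma combines the classical removal of large eigenvalues [7, Chap. 7] with the approximation of powers by a random walk presented in [16].

**Lemma 6.1.** *Let $A\in\mathcal A$, $v\in K$ and $n\ge1$. Let $\Pi$ be the orthogonal projector onto $\mathcal K=\operatorname{span}\{v,Gv,\dots,G^{2n}v\}$, and put $\tilde G=\Pi G\Pi$. For every integer $i\ge0$,*

$$\|(I-G)^iv-(I-\tilde G)^iv\|\le2(i+1)\exp\Big(-\frac{n^2}{in^{-2\beta}+n}\Big)\|v\| .$$

*Proof.* Put $a=n^{-2\beta}$ and $\zeta=2\exp(-n^2/(ia+n))$. Let $(X_l)$ be a random walk whose steps equal $\pm1$ with probability $a/4$ each, and $0$ otherwise. For $x\in[0,a]$, write $1-2x/a=\cos\vartheta$. Then $(1-x)^l=\mathbb E\cos(X_l\vartheta)$.

Restricting this expectation to $|X_l|\le n$ gives a polynomial $q_l$ in $x$ of degree at most $n$. By Bernstein's inequality, $|(1-x)^l-q_l(x)|\le\zeta$ on $[0,a]$ for all $l\le i$.

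For any eigenvalue $x_k$,

$$(1-x)^j=(1-x_k)^j+(1-x/x_k)\sum_{l<j}x_k(1-x_k)^{j-1-l}(1-x)^l .$$

The weights in this sum are non-negative, with total at most $1$. Apply the identity successively to the eigenvalues larger than $a$, of which there are fewer than $n$. For $j\le i$, we obtain

$$(1-x)^j=p_0(x)+\prod_{x_k>a}(1-x/x_k)\sum_{l\le j}\pi_l(1-x)^l,$$

with $\deg p_0<n$, $\pi_l\ge0$ and $\sum_l\pi_l\le1$.

Replace each $(1-x)^l$ by $q_l$. The resulting polynomial has degree at most $2n$. It is exact at the eigenvalues above $a$, and its error on $[0,a]$ is at most $\zeta$. Hence $u_j=(I-G)^jv$ satisfies $\|(I-\Pi)u_j\|\le\zeta\|v\|$.

Finally, $e_j=\Pi u_j-(I-\tilde G)^jv$ satisfies $e_0=0$ and

$$e_{j+1}=(I-\tilde G)e_j-\Pi G(I-\Pi)u_j .$$

Thus $\|e_i\|\le i\zeta\|v\|$, and the lemma follows. $\square$

For the lower bound, we adapt a strategy of Chewi, de Dios Pont, Li, Lu and Narayanan [6], developed for sampling problems. They reduce adaptive queries to block Krylov data, match moments, and compare Wishart matrices. Our setting has a distinguished noisy vector $Y$ and two singular bases, so we prove the versions that we need.

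Let $p=2r+1$, let $e$ be the first basis vector of $\mathbb R^p$, and let $Z_1,\dots,Z_D$ be independent standard Gaussian vectors of $\mathbb R^p$. For a symmetric $p\times p$ matrix $S$, let $S^{\rm ev}$ keep the two diagonal blocks of sizes $r+1$ and $r$, and put $S^{\rm od}=S-S^{\rm ev}$. With $\nu_k=b_k\theta_k$ and $N_k=(\nu_ke+Z_k)(\nu_ke+Z_k)^\top$, define

$$\Gamma_j=\sum_kx_k^j\big(N_k^{\rm ev}+\sqrt{x_k}\,N_k^{\rm od}\big),\qquad0\le j\le n. \tag{6.1}$$

**Lemma 6.2.** *Let $\epsilon=1$, $A=U\,\mathrm{diag}(b)\,V^\top$ and $f=V\theta$, where $U,V$ are independent Haar orthogonal matrices. Suppose that at most $r$ of the first $n$ queries of an algorithm are fresh. Then $Y$ and the first $n$ answers can be simulated from $\Gamma_0,\dots,\Gamma_n$ by a randomized rule which does not depend on $\theta$.*

*Proof.* Write $\mathsf B=\mathrm{diag}(b)$. The $p$ coordinates of $(\nu_ke+Z_k)_{k\le D}$ form $p$ vectors of $\mathbb R^D$. The first is $y$, with $Y=Uy$. The next $r$ are auxiliary Gaussian vectors attached to $K$, and the last $r$ are attached to $H$.

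We reveal $U$ and $V$ gradually. At each time, $U$ is known on a subspace $E$, and $UE$ is the span of the vectors of $K$ seen by the algorithm. Given the past, $U$ is uniform among the orthogonal extensions of this restriction. The same holds for $V$, independently. Two operations preserve this property.

- To apply $U$ to a vector outside $E$, map its normalized component in $E^\perp$ to a uniform unit vector of $(UE)^\perp$.
- To apply $U^\top$ to a fresh query, map its normalized component in $(UE)^\perp$ to the normalized projection onto $E^\perp$ of an unused auxiliary vector. This projection is uniform on the unit sphere of $E^\perp$.

Together with their analogues for $V$, these operations generate $Y$ and all the answers with the correct joint law.

Every vector handled in the singular coordinates is a linear combination of vectors $\mathsf B^iw$. Here $i\le n$, and $w$ is one of the $p$ starting vectors. Each factor $\mathsf B$ switches between $H$ and $K$. By induction, the coefficients of these combinations, and the answers, only involve independent randomness and inner products between such vectors attached to the same space.

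These inner products are $\langle w,\mathsf B^{2j}w'\rangle$ when $w$ and $w'$ start in the same space, and $\langle w,\mathsf B^{2j+1}w'\rangle$ otherwise, with $j\le n$. They are the entries of the $\Gamma_j$. $\square$

**Lemma 6.3.** *Let $n\ge1$ and $T>0$. There are nodes $z_l\in[l^2/(4T),3l^2/T]$, $1\le l\le3n$, with the following property. For every $x_*\in[0,1/(4T)]$, there are weights $|\alpha_l|\le Cl^{-4}$, with $C$ absolute, such that $q(x_*)=\sum_l\alpha_lq(z_l)$ for all polynomials $q$ of degree at most $n$.*

*Proof.* Put $m=3n$ and write $x=(m^2/T)\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$. Let $z_l$ correspond to $\vartheta_l=(2l-1)\pi/(4m)$. The bounds on $z_l$ follow from $2\vartheta/\pi\le\sin\vartheta\le\vartheta$.

The Lagrange polynomials at these Chebyshev nodes are

$$\ell_l(x)=\frac1m\Big(1+2\sum_{j=1}^{m-1}\cos(2j\vartheta)\cos(2j\vartheta_l)\Big).$$

In particular, $|\ell_l(x_*)|\le2$.

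The function $F(x)=\big(\sin(n\vartheta)/(n\sin\vartheta)\big)^4$ is a polynomial in $x$ of degree $2n-2$. It satisfies $F(z_l)\le(9/(Tz_l))^2\le36^2l^{-4}$. Also $F(x_*)\ge1/2$, since $x_*\le z_1$ implies $n\vartheta\le\pi/12$.

The product $qF$ has degree less than $m$. Interpolating it gives the result, with $\alpha_l=\ell_l(x_*)F(z_l)/F(x_*)$. $\square$

**Lemma 6.4.** *Let $S_l$ be independent standard $p\times p$ Wishart matrices with $m_l\ge2p+10$ degrees of freedom. Let $M_l$ be fixed symmetric matrices, with trace norms $\|M_l\|_1$. Then*

$$\mathrm{TV}^2\big((S_l)_l,(S_l+M_l)_l\big)\le\frac14\sum_l\frac{\|M_l\|_1^2}{m_l}.$$

*Proof.* We use two standard facts on a Wishart matrix $S$ with $m$ degrees of freedom [14, Sect. 3.2].

- Its density is proportional to $\det(S)^{(m-p-1)/2}e^{-\operatorname{tr}S/2}$ on the positive definite cone.
- For a fixed unit vector $v$, the variable $1/\langle v,S^{-1}v\rangle$ has the law $\chi^2_{m-p+1}$.

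Since $m\ge2p+10$, the density extended by zero is $C^2$, and its square root is $C^1$. The Fisher information for a translation in the direction $M$ is therefore

$$\mathcal I=\frac{m-p-1}2\,\mathbb E\|S^{-1/2}MS^{-1/2}\|_F^2 ,$$

where $\|\cdot\|_F$ is the Frobenius norm. Decompose $M$ into rank one terms along its eigenvectors, and use Minkowski's inequality. Since $\mathbb E\langle v,S^{-1}v\rangle^2=1/((m-p-1)(m-p-3))$,

$$\mathcal I\le\frac{\|M\|_1^2}{2(m-p-3)}\le\frac{\|M\|_1^2}m .$$

Let $\pi$ be the joint density of the $S_l$, and now let $M=(M_l)_l$. Fisher informations add over independent components. Hence

$$\mathrm{TV}\le\big\|\sqrt\pi(\cdot-M)-\sqrt\pi\big\|_2\le\big\|\partial_M\sqrt\pi\big\|_2=\frac12\Big(\sum_l\mathcal I_l\Big)^{1/2}.\qquad\square$$
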